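# On Smooth Adaptive Boosting with a Shifted Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bshouty and Gavinsky that a boosting algorithm can be smooth, adaptive and work by filtering, while making asymptotically no more iterations than *AdaBoost*.

We cap *AdaBoost*'s weights at about $1/\varepsilon$, and lower the cap by a constant factor whenever the filter accepts too few examples. A single inequality for a function of one real variable accounts both for boosting and for lowering the cap. The proof needs no projections, regret bounds or corrected weak hypotheses, and the only result it quotes is Hoeffding's inequality.

The bounds obtained are stronger than the original ones. The smoothness is $2/\varepsilon$, and the booster needs no advance bound on the accuracy of the weak hypotheses.

## 1. Introduction

A boosting algorithm (Schapire, 1990) turns a learner that slightly outperforms random guessing into an arbitrarily accurate one. It has access to an oracle $EX$ returning independent examples $(x,f(x))$, where $f:X\to\{-1,1\}$ is the target and $x$ follows an unknown distribution $D$. With probability at least $1-\delta$, it must output a hypothesis whose error under $D$ is at most $\varepsilon$.

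In its $i$'th iteration the booster runs a *weak learner* $WL$ on a distribution $D_i$ and receives a hypothesis $h_i:X\to[-1,1]$. The *advantage* of this hypothesis is

$$\gamma_i\triangleq\frac12-\mathbf E_{D_i}\left[\frac{|f-h_i|}{2}\right]=\frac12\,\mathbf E_{D_i}[fh_i].$$

When called with confidence parameter $\delta'$, the weak learner achieves $\gamma_i\ge\gamma_{\min}>0$ with probability at least $1-\delta'$. The number $T$ of iterations is *adaptive* if it is governed by the observed mean

$$\Gamma\triangleq\frac1T\sum_{i=1}^T\gamma_i^2$$

rather than by $\gamma_{\min}^2$. The standard example is *AdaBoost* (Freund and Schapire, 1997), which reaches error $\varepsilon$ on its training set in $O(\ln(1/\varepsilon)/\Gamma)$ iterations.

### 1.1 Smooth Boosting

A distribution $D_i$ is *$\eta$-near $D$* if $D_i(x)\le\eta D(x)$ for all $x$. A booster is *smooth* if all its distributions have this property with a polynomially bounded $\eta$. Smoothness is needed, for example, in learning DNF (Jackson, 1997) and in learning with malicious noise (Servedio, 2003).

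Several smooth boosters have elementary analyses (Domingo and Watanabe, 2000, Servedio, 2003, Gavinsky, 2003, Bradley and Schapire, 2007). These analyses bound the number of iterations by a power of $1/\varepsilon$ rather than by its logarithm, as does the recent online result of Noarov and Roth (2026). Gavinsky (2003) recovers the logarithm by running two boosters in tandem.

The simplest earlier route to the logarithm that we know of is that of Kale (2007) and Barak, Hardt and Kale (2009). They follow each multiplicative update with a Bregman projection that restores smoothness. Related boosters with adaptive step sizes are analyzed by Shalev-Shwartz and Singer (2008) and by Naghibi and Pfister (2014).

### 1.2 Filtering and Sampling

A booster working *by sampling* stores a training set, on which it can compute advantages and projections exactly. A booster working *by filtering* simulates $D_i$ on the whole of $X$ by accepting or rejecting fresh examples, so it has to manage with estimates.

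The main theorem of Bshouty and Gavinsky (2002, Theorems 4 and 5) provides a smooth booster that works by filtering, accepts real-valued weak hypotheses, and outputs a weighted majority vote of $O(\ln(1/\varepsilon)/\Gamma)$ of them.

### 1.3 Our Results

We give a new proof that such a booster exists, with all the guarantees of that theorem. In the following table, $Q[WL]$ and $T[WL]$ bound the number of examples and the time used by one call to $WL$.

| | Bshouty and Gavinsky | Theorem 3 below |
|---|---|---|
| Iterations | $O\left(\frac{\ln(1/\varepsilon)}{\Gamma}\right)$ | $\frac{4\lceil\ln(1/\varepsilon)\rceil+6}{\Gamma}$ |
| Smoothness | $O\left(\frac{\ln(1/\varepsilon)}{\varepsilon\gamma_{\min}^2}\right)$ | $\frac2\varepsilon$ |
| Queries | $\tilde O\left(\frac{Q[WL]}{\varepsilon\gamma_{\min}^2\Gamma}+\frac1{\varepsilon^3\gamma_{\min}^6\Gamma}\right)$ | $\tilde O\left(\frac{Q[WL]}{\varepsilon\Gamma}+\frac1{\varepsilon^2\Gamma^3}\right)$ |
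| Time | $\tilde O\left(\frac{T[WL]}{\Gamma}+\frac{Q[WL]}{\varepsilon\gamma_{\min}^2\Gamma^2}+\frac1{\varepsilon^3\gamma_{\min}^6\Gamma^2}\right)$ | $\tilde O\left(\frac{T[WL]}{\Gamma}+\frac{Q[WL]}{\varepsilon\Gamma^2}+\frac1{\varepsilon^2\Gamma^4}\right)$ |

Since $\gamma_{\min}^2\le\Gamma\le1/4$, each bound on the right implies the one on its left.

Part of the simplification lies in the algorithm. We replace their booster *QuickFilt* by a shorter modification of *AdaBoost*, and we do not reanalyze the code of *QuickFilt*. Sections 3 and 4 contain the whole proof. Section 5 credits its ingredients and compares it with earlier proofs.

## 2. Definitions and Notation

We assume $0<\varepsilon\le1/2$ and put $K\triangleq\lceil\ln(1/\varepsilon)\rceil$. For real $z$, let

$$m(z)\triangleq\min\{1,e^{-z}\},\qquad \phi(z)\triangleq\int_z^\infty m(t)\,dt .$$

Thus $\phi$ is positive, and $\phi(K)=e^{-K}\le\varepsilon$.

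The state of the booster consists of a vote $F:X\to\mathbb R$ and an integer *offset* $k$. A state determines the weights, their mean and the potential:

$$w(x)\triangleq m\big(k+f(x)F(x)\big),\qquad Z\triangleq\mathbf E_D[w],\qquad \Phi\triangleq\mathbf E_D\big[\phi(k+fF)\big].$$

Note that $w$ is proportional to $\min\{e^k,e^{-fF}\}$, which is *AdaBoost*'s weight capped at $e^k$.

We count resources as Bshouty and Gavinsky do. A query is a call to $EX$. Queries, evaluations of a weak hypothesis, biased coin tosses and elementary operations on reals take unit time. The complexity of $WL$ depends logarithmically on its confidence parameter. In our bounds, $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$, $1/\delta$, $1/\Gamma$ and $Q[WL]$.

## 3. Providing Smoothness by Shifting the Margin

Consider the following scheme. Start with $F\equiv0$ and $k=K$. As long as $k\ge0$, make one of two moves.

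- A **shift** is allowed if $Z\le\varepsilon$. It decreases $k$ by $1$.
- An **iteration** is allowed if $Z\ge\varepsilon/2$. The $i$'th iteration obtains a hypothesis $h_i$ for the distribution $D_i=wD/Z$ and adds $\alpha_ih_i$ to $F$. Here $\alpha_i\in[-1,1]$ is any number with $|\alpha_i-\gamma_i|\le\sqrt\varepsilon/i$.

The potential starts at no more than $\varepsilon$. We shall see that a shift adds $O(\varepsilon)$ to it, while an iteration removes about $\varepsilon\gamma_i^2$. The factor $\varepsilon$ cancels, leaving $\sum\gamma_i^2=O(K)$. Both moves are handled by the same inequality.

**Claim 1** *For all real $z$ and $u$,*

$$\phi(z+u)-\phi(z)\le m(z)\,(e^{-u}-1).$$

**Proof of Claim 1** The function $e^tm(z+t)=\min\{e^t,e^{-z}\}$ is nondecreasing in $t$ and equals $m(z)$ at $t=0$. Hence $m(z+t)-e^{-t}m(z)$ is nonnegative for $t\ge0$ and nonpositive for $t\le0$. For either sign of $u$, it follows that

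$$0\le\int_0^u\big(m(z+t)-e^{-t}m(z)\big)\,dt=\phi(z)-\phi(z+u)+m(z)(e^{-u}-1).$$

$\blacksquare_{\textit{Claim 1}}$

**Proposition 2** *Every run of the scheme has the following properties.*

- *Each $D_i$ is $(2/\varepsilon)$-near $D$.*
- *If the run ends, then $\Pr_D[\operatorname{sign}F\ne f]\le\varepsilon$.*
- *After any number $t$ of iterations, $\sum_{i=1}^t\gamma_i^2\le4K+6$.*

**Proof of Proposition 2** The first property holds because $w\le1$ and an iteration requires $Z\ge\varepsilon/2$.

A run can end only with a shift made at $k=0$. Just before that shift, every $x$ with $f(x)F(x)\le0$ has $w(x)=1$. So the error is at most $Z\le\varepsilon$.

For the third property, apply Claim 1 at $z=k+f(x)F(x)$ and average over $D$. A shift has $u=-1$, so it changes the potential by

$$\Delta\Phi\le(e-1)Z\le2\varepsilon .$$

The $i$'th iteration has $u=\alpha_if(x)h_i(x)$. Since $e^{-u}-1\le-u+u^2$ for $|u|\le1$, and $\varepsilon/2\le Z\le1$,

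$$\Delta\Phi\le Z\,\mathbf E_{D_i}\big[-\alpha_ifh_i+\alpha_i^2\big]=Z(\alpha_i-\gamma_i)^2-Z\gamma_i^2\le\frac{\varepsilon}{i^2}-\frac\varepsilon2\gamma_i^2 .$$

Initially $\Phi=\phi(K)\le\varepsilon$. At most $K$ shifts precede the $t$'th iteration, and $\sum i^{-2}<2$. After that iteration, therefore,

$$0\le\Phi\le\varepsilon+2\varepsilon K+2\varepsilon-\frac\varepsilon2\sum_{i=1}^t\gamma_i^2 .$$

Dividing by $\varepsilon/2$ gives the bound.

$\blacksquare_{\textit{Proposition 2}}$

## 4. Boosting by Filtering

The scheme already tolerates inexact values of $Z$ and $\gamma_i$, so it can be run on sample averages. Figure 1 shows the resulting algorithm, *ShiftFilt*. It uses the confidence parameters

$$\delta_r\triangleq\frac{\delta}{4r(r+1)},\qquad\text{which satisfy}\quad\sum_{r\ge1}\delta_r=\frac\delta4,$$

and two subroutines.

*Filter* draws examples $(x,f(x))$ from $EX$, accepts each with probability $w(x)$, and returns the first one accepted. Each draw is accepted with probability $Z$, and the returned instance has distribution exactly $wD/Z$.

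$\textit{Evaluate}(V,\lambda,\delta')$ returns the average of $\lceil\ln(2/\delta')/(2\lambda^2)\rceil$ independent copies of a random variable $V$ whose values lie in an interval of length $1$. By Hoeffding's inequality (1963), an average of $N$ such copies differs from $\mathbf E[V]$ by more than $\lambda$ with probability at most $2e^{-2N\lambda^2}$. For our choice of $N$ this is at most $\delta'$.

---

$\textit{ShiftFilt}(EX,WL,\varepsilon,\delta)$

1. **set:** $F\equiv0$; $k=K$; $i=j=1$
2. **while** $(k\ge0)$
3. &emsp;**set:** $\hat Z=\textit{Evaluate}\big(w(x),\,\varepsilon/4,\,\delta_j\big)$, on examples from $EX$; $j=j+1$
4. &emsp;**if** $(\hat Z\le3\varepsilon/4)$ **then set:** $k=k-1$
5. &emsp;**else**
6. &emsp;&emsp;**call:** $WL(\delta_i)$ on examples from *Filter*, obtaining $h_i$
7. &emsp;&emsp;**set:** $\hat\gamma_i=\textit{Evaluate}\big(f(x)h_i(x)/2,\,\sqrt\varepsilon/i,\,\delta_i\big)$, on examples from *Filter*
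8. &emsp;&emsp;**set:** $\alpha_i=\max\{0,\hat\gamma_i\}$; $F=F+\alpha_ih_i$; $i=i+1$
9. **end-while**
10. **output:** $\operatorname{sign}F$, where $\operatorname{sign}0=1$

Figure 1: The *ShiftFilt* boosting algorithm.

---

### 4.1 *ShiftFilt*'s Analysis

**Theorem 3** *Suppose that on every distribution that is $(2/\varepsilon)$-near $D$, the call $WL(\delta')$ achieves advantage at least $\gamma_{\min}>0$ with probability at least $1-\delta'$. Then with probability at least $1-\delta$, all of the following hold.*

- *ShiftFilt halts after $T\le(4K+6)/\Gamma$ iterations.*
- *Its output, a weighted majority vote of $h_1,\dots,h_T$, has error at most $\varepsilon$ under $D$.*
- *Every distribution given to $WL$ is $(2/\varepsilon)$-near $D$.*
- *The number of queries and the running time are, respectively,*

$$\tilde O\left(\frac{Q[WL]}{\varepsilon\Gamma}+\frac1{\varepsilon^2\Gamma^3}\right)\qquad\textit{and}\qquad\tilde O\left(\frac{T[WL]}{\Gamma}+\frac{Q[WL]}{\varepsilon\Gamma^2}+\frac1{\varepsilon^2\Gamma^4}\right).$$

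**Proof of Theorem 3** For each $r\ge1$, consider four possible failures.

1. The $r$'th execution of line 3 gives $|\hat Z-Z|>\varepsilon/4$.
2. The $r$'th execution of line 7 gives $|\hat\gamma_r-\gamma_r|>\sqrt\varepsilon/r$.
3. The $r$'th call to $WL$ is made with $Z\ge\varepsilon/2$ and gives $\gamma_r<\gamma_{\min}$.
4. The $r$'th call to *Filter* in the whole run is made with $Z\ge\varepsilon/2$ and uses more than $\lceil(2/\varepsilon)\ln(1/\delta_r)\rceil$ queries.

Conditioned on the history before the call in question, each failure has probability at most $\delta_r$. For the first two, this is the guarantee of *Evaluate*. For the third, it is the assumption on $WL$, since $w/Z\le2/\varepsilon$. For the fourth, it holds because $N$ consecutive rejections have probability $(1-Z)^N\le e^{-\varepsilon N/2}$. So with probability at least $1-4\sum_r\delta_r=1-\delta$ no failure ever occurs. Assume this from now on.

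The test in line 4 then chooses a shift only if $Z\le\varepsilon$, and an iteration only if $Z\ge\varepsilon/2$. Also $\alpha_i\in[0,1/2]$, and $|\alpha_i-\gamma_i|\le|\hat\gamma_i-\gamma_i|\le\sqrt\varepsilon/i$ because $\gamma_i>0$. Thus the run follows the scheme of Section 3, and Proposition 2 applies.

Since every $\gamma_i$ is at least $\gamma_{\min}$, the number $T$ of iterations is finite, and the run ends after $T+K+1$ passes through the loop. (We have $T\ge1$, because $F\equiv0$ and $k=0$ give $Z=1$.) The proposition now gives $T\Gamma\le4K+6$, the error bound and the smoothness bound.

It remains to count resources. Line 3 makes $\tilde O(T/\varepsilon^2)$ queries in total. Each iteration calls *Filter* $\tilde O(Q[WL]+T^2/\varepsilon)$ times, and each such call makes $\tilde O(1/\varepsilon)$ queries. The total number of queries is therefore

$$\tilde O\left(\frac{T\cdot Q[WL]}{\varepsilon}+\frac{T^3}{\varepsilon^2}\right).$$

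Processing one example takes time $O(T)$, and the calls to $WL$ take a further $\tilde O(T\cdot T[WL])$. Substituting $T=\tilde O(1/\Gamma)$ gives both bounds.

$\blacksquare_{\textit{Theorem 3}}$

The application to DNF learning in Bshouty and Gavinsky (2002) also asks the booster to report $D_i(x)/D(x)$ within a constant factor, given $x$ and $f(x)$. Here $w(x)/\hat Z$ is correct within a factor of $2$, because $|\hat Z-Z|\le\varepsilon/4\le Z/2$ in every iteration.

## 5. Shifts versus Projections, or What Has Been Simplified?

The ingredients of the proof have appeared before.

- The weight $m$ is that of *MadaBoost* (Domingo and Watanabe, 2000), and $\phi$ is its potential, used in this form by Kalai and Kanade (2009).
- Moving a margin threshold when the total weight becomes small, and charging the move to a potential, is an idea from Holenstein's (2005) proof of the hard-core lemma.
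- Starting from the constant weight $\varepsilon$ and rescaling under a cap comes from Kale (2007) and Barak, Hardt and Kale (2009), the closest earlier work. Bun, Carmosino and Sorrell (2020) apply the cap once to the accumulated exponential weight, as we do. Abbas, Chen, Nguyen and de Wolf (2025) rescale only occasionally.
- Summable confidence parameters are standard in filtering (see Bradley and Schapire, 2007).

Our contribution is the observation that the offset can simply count down from $\lceil\ln(1/\varepsilon)\rceil$ in unit steps, and that Claim 1 then proves the entire theorem.

The proof of Bshouty and Gavinsky runs *AdaBoost* on hypotheses that are corrected on the heavy instances. It establishes smoothness and the accuracy of the estimated normalizers by a joint induction, and carries the estimation errors through *AdaBoost*'s product bound. It then bounds the cost of undoing the corrections. The parameters of all these steps depend on an advance bound on $T$. Here smoothness and final accuracy are read directly from the conditions for the two moves, and the errors in the estimated advantages contribute only the sum $\sum\varepsilon/i^2$. No advance bound on $T$ is used, which is why $\gamma_{\min}$ disappears from the algorithm and from its overhead.

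The projection proofs use Bregman's generalized Pythagorean theorem to derive a regret bound in relative entropy, and apply that bound to a distribution on the misclassified instances. This suffices on a stored sample. On an exponentially large domain, Barak, Hardt and Kale also identify the projection as a capped scaling (their Lemma 3.1), approximate the scaling factor by a binary search with sampling (their Lemma 3.2), and carry the approximation errors through the regret bound. To obtain Theorem 3 along these lines, one would still have to add step sizes based on estimated advantages.

Our argument can be viewed as dual to theirs, since $\phi(z)=\max_{0\le p\le1}(p-p\ln p-pz)$, but it needs none of those steps. A shift does not have to approximate a projection: it costs at most $2\varepsilon$ in potential, and a run contains only $K+1$ shifts.
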